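# Online Task Assignment When No Worker Can Be Turned Away

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online task assignment in a crowdsourcing market where workers arrive in an arbitrary order, each must be given a task, and the task budgets add up to the number of arrivals. A worker who suits none of the remaining tasks still uses up one of them, so the standard guarantees for online matching do not apply. We determine the optimal guarantees for this problem. If all skill levels lie in $[a,1]$, the best competitive ratio in large markets is exactly $\sqrt a$. It is attainable for all budgets when skills are revealed on arrival, and with unknown skills when workers return often enough. If skills are binary and the offline optimum is $V$ over $m$ arrivals, a two-ended version of Ranking earns at least $V^2/(2m)$, which is tight for every value of $V/m$. In particular, forbidding rejection lowers the optimal ratio on graphs with a perfect matching from $1-1/e$ to $1/2$.

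## Introduction

A requester who posts a batch of tasks to a crowdsourcing market has little control over who accepts them, or when. Suppose she needs a hundred German articles and a hundred French articles translated. If a worker who reads neither language accepts her offer, she must still hand over an article. She gains nothing, and a capable worker who comes later may find that nothing in his language is left.

Ho and Vaughan (2012) formalized this setting as the *online task assignment problem*. Their Dual Task Assigner learns workers' skills and is nearly optimal when arrivals are randomly permuted and sufficiently numerous. They also observe that real arrivals are not randomly permuted, and that greedy algorithms lose in their experiments by having to give leftover tasks to unsuitable workers. These observations suggest a question: what can a requester guarantee when the order is arbitrary and every worker must receive one of the remaining tasks?

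The analogy with online adwords suggests a ratio of $1-1/e$. However, an adwords algorithm can discard an arrival for free. Our requester must decide which task to waste.

We answer the question under three assumptions about the market. Let $m$ be the number of arrivals and $V_{opt}$ the offline optimum.

| Assumption | Optimal guarantee, up to $o(m)$ |
|---|---|
| Skills in $[a,1]$ | $\sqrt a\,V_{opt}$ |
| Skills in $\{0,1\}$ and $V_{opt}\ge\rho m$ | $\rho^2m/2$ |
| Skills in $[0,1]$ and $V_{opt}\ge\rho m$ | $F(\rho)\,m$ |

Here

$$F(\rho)=\begin{cases}\left(1-\sqrt{1-\rho}\right)^2 & \text{if }\rho\le 3/4,\\ \rho-1/2 & \text{if }\rho\ge 3/4.\end{cases}$$

For example, if no skill level is below $1/4$, random assignment guarantees a quarter of the optimum and the best algorithm guarantees half.

Our algorithms attach prices to tasks, as is usual. The new ingredient is the treatment of a worker who is not worth the price of any task: she is assigned at random, so that *every open task's price rises by the same expected amount*. We then show that no algorithm does better in the worst case, even with randomization, revealed skills, and arbitrarily large budgets.

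## Related Work

When arrivals can be discarded, $1-1/e$ is the optimal ratio for online matching (Karp, Vazirani, and Vazirani 1990) and for adwords with small bids (Mehta et al. 2007; Buchbinder, Jain, and Naor 2007). Ball and Queyranne (2009) and Ma and Simchi-Levi (2020) give tight ratios for weights from a known set. For weights in $[a,1]$ these decay only like $1/\ln(1/a)$. Cheung et al. (2022) combine such algorithms with upper confidence bounds to handle unknown parameters. All of these results use the option to discard. We borrow from them the ideas of pricing a task by its usage and replacing unknown skills with optimistic estimates.

The closest work forbids rejection but assumes stochastic arrivals. Chang et al. (2018) obtain the optimal ratio of $1/2$ for weighted perfect matching with independent arrivals from a known distribution. Goyal (2021) and Chakraborty and Gupta (2026) obtain constant ratios in random order. For adversarial order, Kalyanasundaram and Pruhs (1993) obtain $1/3$ when the weights form a metric. To our knowledge, none of the three guarantees above was known.

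A square root also appears in one-way search (El-Yaniv et al. 2001). There it is the deterministic ratio, and randomization improves it to a logarithm. Our bound holds against randomized algorithms.

For small budgets we compare a run with the same run after one item is deleted, following Karp, Vazirani, and Vazirani (1990) and Devanur, Jain, and Kleinberg (2013). Each phase of our hard instance uses a martingale of the kind that is extremal for prophet inequalities with dependent values (Hill and Kertz 1983).

## The Task Assignment Problem without Rejection

A requester has $n$ tasks with known positive integer budgets $b_i$. There are $m=\sum_i b_i\ge3$ arrivals from a pool of $k$ workers. Worker $j$ has a skill level $u_{i,j}\in[a,1]$ on task $i$, where $a\in[0,1)$ is known. Each time she performs that task, the requester receives and observes an independent benefit in $[0,1]$ with mean $u_{i,j}$. We write $j(t)$ for the worker who arrives in round $t$, and $u_{i,t}$ for $u_{i,j(t)}$.

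An adversary fixes the skills and the arrival sequence in advance. In the *known skills* setting, a worker's skills are revealed when she arrives. In the *unknown skills* setting, only her identity is.

A task is *open* if it has been assigned fewer than $b_i$ times. Every arrival must immediately be assigned to an open task. Ho and Vaughan's formulation also permits assigning an exhausted task for no benefit, although their algorithm never does so. We forbid this, and return to the difference after Theorem 4.

We write $\mathrm{ALG}$ for an algorithm's expected total benefit. We write $V_{opt}$ for the largest value of $\sum_t u_{i_t,t}$ over assignments that use each task $i$ exactly $b_i$ times.

## The Price-Based Algorithms

We first give an algorithm for large budgets, which extends to unknown skills. We then give two algorithms for known skills and arbitrary budgets.

### Known Skills and the Even Price Assigner

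Fix $\theta\in(0,1]$. After task $i$ has been assigned $s$ times, its price is $x_i(s)$, where

$$x_i(b_i)=1,\qquad x_i(s)=\frac{\theta s}{\theta s+1}\,x_i(s+1)\quad(0\le s<b_i).$$

This is a discrete version of $(s/b_i)^{1/\theta}$. The increments $d_i(s)=x_i(s+1)-x_i(s)$ are positive and satisfy

$$\theta s\,d_i(s)=x_i(s).\tag{1}$$

In each round the Even Price Assigner (EPA) receives *scores* $v_{i,t}\in[0,1]$. With known skills we use $v_{i,t}=(u_{i,t}-a)/(1-a)$.

**Algorithm 1: Even Price Assigner ($\theta$)**

Set $s_i\leftarrow0$ for all $i$. In each round $t$:

1. If some open task has $v_{i,t}>x_i(s_i)$, let $i_t$ be an open task maximizing $v_{i,t}-x_i(s_i)$.
2. Otherwise, draw $i_t$ from the open tasks with probability proportional to $1/d_i(s_i)$.
3. Assign the worker to $i_t$ and increase $s_{i_t}$ by one.

### Unknown Skills

Suppose worker $j(t)$ has performed task $i$ exactly $c$ times before round $t$. If $c=0$, let $\bar u_{i,t}=1$. Otherwise, let $\bar u_{i,t}$ be her average benefit on that task plus $\sqrt{2\ln m/c}$, clipped to $[a,1]$. We run EPA with scores $(\bar u_{i,t}-a)/(1-a)$. There is no separate sampling phase, so workers who first appear late need no special treatment.

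### Small Budgets

Split task $i$ into $b_i$ *slots*, each usable once. For binary skills, call a worker *qualified* for a slot if her skill on its task is $1$.

**Algorithm 2: Two-Ended Ranking**

Give each slot an independent uniform rank in $(0,1)$. Assign each arrival the lowest-ranked free slot for which she is qualified. If there is none, assign her the highest-ranked free slot.

For general skills, each slot needs two numbers: a price that governs whether it is used well, and a deadline that governs when it is given up. Let $f(x)=\theta x^{\theta-1}$ for $0<x<1$ and $f(x)=0$ for $x\ge1$. Each slot independently draws a price $p$ with density $f$, and a deadline $\delta$ with

$$\Pr(\delta>\beta\mid p)=f(p+\beta)/f(p)\qquad(\beta\ge0).$$

This is a valid distribution because $f$ is nonincreasing and right-continuous. When $\theta=1$ we have $\delta=1-p$, so deadlines reverse the order of prices, as in Algorithm 2.

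**Algorithm 3: Deadline Assigner ($\theta$)**

Set $\beta_0=0$ and $\Delta=\sqrt{m\ln m}$. Let $N_t(\beta)$ count the slots that were sold before round $t$ or have $\delta\le\beta$. In each round $t$:

1. Let $\beta_t$ be the smallest $\beta\ge\beta_{t-1}$ with $\mathbb E N_t(\beta)\ge\min\{m,t+\Delta\}$. Unsold slots with $\delta\le\beta_t$ *expire*.
2. Among unsold, unexpired slots $e$, find one maximizing the surplus $v_{e,t}-p_e-\beta_t$, breaking ties by index. If its surplus is positive, *sell* it to the worker.
3. If there is no sale, give her an unused expired slot. If none exists, assign arbitrarily from now on.

Here $v_{e,t}$ is the known-skills score of the slot's task. The expectation in step 1 is over the draws, in the process defined by steps 1 and 2 alone. Thus the clock $\beta_t\le1$ is a deterministic function of the earlier arrivals. We analyze the exact clock and make no claim about the time needed to compute it.

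## Competitive Analysis

Our guarantees for general skills are stated in terms of

$$\Gamma(\theta)=\theta V_{opt}+\frac{a-\theta^2}{1+\theta}\,m.$$

Two choices of $\theta$ give the first and third rows of the table:

- If $a>0$, then $\Gamma(\sqrt a)=\sqrt a\,V_{opt}$.
- If $a=0$ and $V_{opt}\ge\rho m$, then $\theta=\min\{1,(1-\rho)^{-1/2}-1\}$ gives $\Gamma(\theta)\ge F(\rho)m$.

We begin with a bound for EPA in terms of its scores. All proofs are in the appendix.

**Lemma 1.** *Fix an assignment $i_1^*,\dots,i_m^*$ that uses each task $i$ exactly $b_i$ times. The scores in each round may depend on everything that happened in earlier rounds. Then EPA satisfies*

$$\mathbb E\sum_t v_{i_t,t}\ \ge\ \theta\,\mathbb E\sum_t v_{i_t^*,t}-\frac{\theta(\theta m+n)}{1+\theta}.$$

To see why step 2 of EPA works, compare each task's remaining budget with the number of future workers the optimum sends to it. Some tasks are short of budget and others have too much. The algorithm cannot tell which, but the differences sum to zero. Wasting a unit of budget costs the task's shortage times the increase in its price. Equal expected price increases therefore make the expected cost at most zero.

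**Theorem 1.** *For every arrival order, EPA satisfies $\mathrm{ALG}\ge\Gamma(\theta)-n/2$ with known skills. With unknown skills it satisfies*

$$\mathrm{ALG}\ \ge\ \Gamma(\theta)-n/2-8\sqrt{nkm\ln m}.$$

The additive terms are $o(m)$ when $m/\ln m$ is large compared with $nk$. No individual worker is required to return often. With known skills, the next two theorems also remove the need for large budgets.

**Theorem 2.** *With known binary skills, for all budgets and every arrival order, Two-Ended Ranking satisfies*

$$\mathrm{ALG}\ \ge\ \frac{V_{opt}(V_{opt}+1)}{2(m+1)}\ \ge\ \frac{V_{opt}^2}{2m}.$$

This algorithm has no parameter, so it attains the second row of the table for all $\rho$ at once.

**Theorem 3.** *With known skills, for all budgets and every arrival order, the Deadline Assigner satisfies*

$$\mathrm{ALG}\ \ge\ \Gamma(\theta)-\sqrt{m\ln m}-2.$$

## Limits on Any Algorithm

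One construction shows that all three rows are tight. Fix a large integer $D$. A *type* is a vector $(H_1,\dots,H_{2D})$ of heights in $\{1,\dots,D\}$. In a random type the heights are independent, with $\Pr(H_\ell\ge h)=1/h$.

Choose $n$ so that $n$ times the probability of each type is an integer. Create $n$ tasks, each with budget $b$, whose types occur in exactly these proportions. Permute the types among the tasks uniformly at random.

A *plan* maps each type to a triple $(\ell,h,w)$ with $h\le H_\ell$ and $w\in[0,1]$. We require $w\ge h/D$ unless $\ell=h=1$. For each task, create a worker from that task's triple. She has skill $w$ on every task with $H_\ell\ge h$, has skill $0$ elsewhere, and arrives $b$ times. Benefits equal skill levels.

Workers arrive in lexicographic order of their triples and are named by their position in this order. Thus in phase $\ell$, successive workers suit ever smaller sets of tasks. The next phase starts again with an unrelated chain of sets.

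**Lemma 2.** *Fix a plan, and let $(\ell,h,w)$ be the triple of a random type. Every permutation has $V_{opt}\ge m\,\mathbb E[w]$. For every online algorithm with known skills, some permutation has*

$$\mathrm{ALG}\ \le\ m\,\mathbb E\!\left[w-\frac{h-\ell}{D}\right].$$

The adversary therefore wants a large height in an early phase. The next lemma evaluates this trade-off.

**Lemma 3.** *Fix $\theta\in(0,2)$. For each type, let $\ell$ maximize $\theta H_\ell-\ell$, and put $h=H_\ell$. As $D\to\infty$,*

$$\frac{\mathbb E[h]}D\to1-\frac1{(1+\theta)^2},\qquad \frac{\mathbb E[\ell]}D\to\frac{\theta^2}{(1+\theta)^2}.$$

*If $\theta=1$, then $h-\ell$ is uniform on $\{0,\dots,D-1\}$.*

**Theorem 4.** *Let $\epsilon>0$, $\rho\in(0,1]$, and $a\in(0,1)$. For each statement below there is an $n$ such that, for every common budget $b\ge1$, every randomized online algorithm with known skills has an instance with $n$ tasks and $n$ workers in which:*

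1. *skills lie in $[0,1]$, $V_{opt}\ge\rho m$, and $\mathrm{ALG}\le(F(\rho)+\epsilon)m$;*
2. *skills lie in $\{0,1\}$, $V_{opt}\ge\rho m$, and $\mathrm{ALG}\le(\rho^2/2+\epsilon)m$;*
3. *skills lie in $[a,1]$ and $\mathrm{ALG}\le(\sqrt a+\epsilon)V_{opt}$.*

*If $a\ge1/2$, statement 3 holds even for algorithms that may discard workers.*

Since $b$ is arbitrary, these instances include markets in which the additive terms of Theorem 1 are negligible. The last sentence shows that for $a\ge1/2$, the ratio $\sqrt a$ is also optimal when exhausted tasks may be assigned for no benefit.

## Conclusion

We determined the optimal worst-case guarantees for online task assignment with arbitrary arrivals and no rejection. For skills in $[a,1]$, losing the right to reject changes the ratio from logarithmic to $\sqrt a$. For binary skills with a perfect matching, it changes the ratio from $1-1/e$ to $1/2$.

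Our hard instances use very many tasks, and the optimal ratio for a fixed number of tasks remains open. We have not tried to optimize the additive terms. For general skills our algorithms use $a$ or $\rho$ to choose $\theta$, and it would be useful to know the exact cost of having neither.

## Appendix

### Proof of Lemma 1

At the start of a round, let $r_i=b_i-s_i$. Let $L_i$ be the number of rounds, from this one on, that the fixed assignment gives to task $i$. Then $L_i\le b_i$ and $\sum_iL_i=\sum_ir_i$. Define

$$\Phi=\sum_i\Big[(L_i-r_i)\,x_i(s_i)+\sum_{q=s_i+1}^{b_i}x_i(q)\Big].$$

**The endpoints.** After the last round, $\Phi=0$. Initially $\Phi=\sum_iS_i$, where $S_i=\sum_{q=1}^{b_i}x_i(q)$. Summing Equation 1 over $0\le s<b_i$ gives $\theta(b_i-S_i)=S_i-1$. The initial potential is therefore $(\theta m+n)/(1+\theta)$.

**One round.** Condition on the past and the current scores. Write $x_i,d_i,v_i$ for the values at the start of the round, $I$ for the algorithm's choice, and $i^*$ for the fixed assignment's choice.

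Increasing $s_I$ changes $\Phi$ by $(L_I-r_I)d_I$. Then decreasing $L_{i^*}$ lowers $\Phi$ by the new price of $i^*$, which is at least $x_{i^*}$. So the new potential $\Phi'$ satisfies

$$\Phi'-\Phi\le(L_I-r_I)d_I-x_{i^*}.\tag{2}$$

Let $z=\max\{0,\max_{i\text{ open}}(v_i-x_i)\}$. Exhausted tasks have price $1$, so $v_{i^*}-x_{i^*}\le z$ whether or not $i^*$ is open. We claim that

$$\mathbb E\big[\theta(L_I-r_I)d_I-v_I\big]\le-z.\tag{3}$$

- If $z>0$, then $v_I-x_I=z$. Since $L_I-r_I\le s_I$, Equation 1 gives $\theta(L_I-r_I)d_I\le x_I$, which proves the claim.
- If $z=0$, then $\mathbb E[(L_I-r_I)d_I]$ is a positive multiple of $\sum_{i\text{ open}}(L_i-r_i)$. This sum is at most zero, because the sum over all tasks is zero and exhausted tasks have $r_i=0$. Since $v_I\ge0$, the claim follows.

Equations 2 and 3 give

$$\mathbb E[\theta v_{i^*}-v_I+\theta(\Phi'-\Phi)]\le\theta z-z\le0.$$

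Summing over rounds proves the lemma. ∎

### Proof of Theorem 1

Apply Lemma 1 to an optimal assignment with scores $(\bar u_{i,t}-a)/(1-a)$, taking $\bar u=u$ when skills are known. We have

$$a(1-\theta)-\frac{(1-a)\theta^2}{1+\theta}=\frac{a-\theta^2}{1+\theta}\qquad\text{and}\qquad\frac{(1-a)\theta}{1+\theta}\le\frac12.$$

Undoing the normalization therefore gives $\mathrm{ALG}\ge\Gamma(\theta)-n/2-\mathbb EZ$, where

$$Z=\sum_t(\bar u_{i_t,t}-u_{i_t,t})+\theta\sum_t(u_{i_t^*,t}-\bar u_{i_t^*,t}).$$

With known skills $Z=0$.

With unknown skills, draw in advance a sequence of benefits for each pair $(i,j)$, with one entry for each arrival of $j$. These sequences have $nm\le m^2$ nonempty prefixes in total. By Hoeffding's inequality, the average of a prefix of length $c$ differs from its mean by more than $\sqrt{2\ln m/c}$ with probability at most $2m^{-4}$. So with probability at least $1-2m^{-2}$, no prefix does.

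On this event $\bar u\ge u$ throughout, and the second sum in $Z$ is at most zero. A pair used $C\ge1$ times contributes to the first sum at most

$$1+\sum_{c=1}^{C-1}2\sqrt{2\ln m/c}\ \le\ \big(1+4\sqrt{2\ln m}\big)\sqrt C.$$

By Cauchy–Schwarz, the values $\sqrt C$ sum to at most $\sqrt{nkm}$. Since $Z\le2m$ always and $m\ge3$,

$$\mathbb EZ\le\big(1+4\sqrt{2\ln m}\big)\sqrt{nkm}+4/m\le8\sqrt{nkm\ln m}.\qquad∎$$

### Proof of Theorem 2

Call a round a *hit* if the worker is qualified for her slot, and a *miss* otherwise. Let $Y_t$ be the rank of the slot assigned in round $t$. We show that if arrival $t$ is qualified for slot $e$, then

$$\Pr(e\text{ is used in a hit})\ge\mathbb EY_t.\tag{4}$$

Fix the ranks of all other slots, and consider a *shadow run* with $e$ deleted. Each arrival takes her favorite free slot under a preference order that does not depend on which slots are free. Hence, before every round, the real run's free slots are the shadow run's free slots and one extra slot. Indeed, either both runs take the same slot, or the real run takes the extra slot and the shadow run's choice becomes the new extra.

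Let $A$ be the shadow run's free set before round $t$. Let $\mu$ be the smallest rank used in a shadow miss before round $t$, with $\mu=1$ if there is none. All ranks in $A$ are below $\mu$. Let $\tau$ be the smallest rank of a slot in $A$ for which arrival $t$ is qualified, with $\tau=\mu$ if there is none. Thus $\tau\le\mu$.

**If the rank of $e$ is below $\tau$, then $e$ is used in a hit.** The runs agree until $e$ is used. Suppose it is used in a miss before round $t$. The shadow run then misses in the same round and uses a lower rank. So the rank of $e$ exceeds $\mu$, a contradiction. If $e$ is still free in round $t$, it is the lowest-ranked free slot for which the worker is qualified, and she takes it.

**For every rank of $e$, we have $Y_t\le\tau$.** If the worker is qualified for a slot in $A$, this holds because all of $A$ is free in the real run. Otherwise $\tau=\mu$, and we may assume $\mu<1$. Consider the shadow miss that used rank $\mu$. Just before it, only the extra slot could be free with a higher rank. If its rank was higher, the real run took it, either as the worker's only qualified free slot or as the highest-ranked one. So all ranks that remain free afterward are at most $\mu$.

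Given the other ranks, $e$ is therefore used in a hit with probability at least $\tau$, and $\tau\ge Y_t$. This proves Equation 4.

Now sum Equation 4 over the $V_{opt}$ qualified pairs of an optimal assignment. The left side is at most $\mathrm{ALG}$. The values $Y_t$ belong to distinct slots, and the $q$th smallest of $m$ uniform ranks has mean $q/(m+1)$. So the right side is at least $\sum_{q=1}^{V_{opt}}q/(m+1)$. The theorem's second inequality follows from $V_{opt}\le m$. ∎

### Proof of Theorem 3

By the normalization in the proof of Theorem 1, we may assume $a=0$. Consider the process defined by steps 1 and 2. Let $W$ be the total skill level of its sales. Let $z_t$ be the surplus in round $t$, with $z_t=0$ if there is no sale. Define $C_e=\beta_s$ if slot $e$ is sold in round $s$, and $C_e=\delta_e$ if it is never sold. Then

$$W=\sum_tz_t+\sum_{e\text{ sold}}(p_e+C_e).\tag{5}$$

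**Deleting one slot.** Consider a shadow run with the same clock and with slot $e$ deleted. The real run's unsold, unexpired slots are always those of the shadow run and at most one extra slot. Expiry preserves this property. So does a sale, by the argument in the proof of Theorem 2.

This has two consequences. The shadow surplus satisfies $z'_t\le z_t$. Also, changing the draw of one slot changes $N_t(\beta_t)$ by at most one.

**Bounding the chance that step 3 fails.** If $N_t(\beta_t)\ge t$ for all $t$, an unused expired slot is always available. McDiarmid's (1989) inequality concerns a function of $m$ independent variables, each of which can change it by at most one. It states that the function falls at least $\Delta$ below its mean with probability at most $e^{-2\Delta^2/m}=m^{-2}$.

This bounds $\Pr(N_t(\beta_t)<t)$ when $t+\Delta\le m$. For larger $t$, we have $N_t(\beta_t)=m$ almost surely. So step 3 fails with probability at most $1/m$, and $\mathrm{ALG}\ge\mathbb EW-1$.

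**Bounding the sum of the $C_e$.** Let $\beta_{t-1}\le\beta<\beta_t$. At most $N_t(\beta)$ slots have $C_e\le\beta$, and $\mathbb EN_t(\beta)<t+\Delta$ by the choice of $\beta_t$. Exactly $m-t+1$ rounds $s$ have $\beta_s>\beta$. Hence

$$\mathbb E\,|\{e:C_e>\beta\}|\ \ge\ |\{s:\beta_s>\beta\}|-\Delta-1.$$

Integrating over $0\le\beta<\beta_m$ gives

$$\mathbb E\sum_eC_e\ge\sum_t\beta_t-\Delta-1.\tag{6}$$

**Bounding the contribution of one slot.** Fix the draws of all slots other than $e$, and write $p,\delta,C$ for the values of $e$. Let $o_s=u_{e,s}-z'_s-\beta_s$. The two runs make the same sales until $e$ is sold. Up to a null event, $e$ is therefore sold in the first round $s$ with $p<o_s$, provided that $\delta>\beta_s$. Otherwise it is never sold.

Fix $p\in(0,\max_so_s)$, let $s$ be that first round, and put $x=p+\beta_s<1$. By the law of $\delta$,

$$f(p)\,\mathbb E\big[\mathbf 1_{\text{sold}}\,(p+C+\theta(\delta-C))\mid p\big]=xf(x)+\theta\int_x^1f(y)\,dy=\theta.$$

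Also $\Pr(\delta>\beta)=1-\beta^\theta$ on $[0,1]$, so $\mathbb E\delta=\theta/(1+\theta)$. Integrate the display over $p$ and subtract $\theta\,\mathbb E\delta$. Since $C=\delta$ for an unsold slot, we obtain, for every round $t$,

$$\mathbb E\big[\mathbf 1_{\text{sold}}(p+C)-\theta C\big]\ \ge\ \theta\,(u_{e,t}-z'_t-\beta_t)-\frac{\theta^2}{1+\theta}.\tag{7}$$

**Combining the bounds.** Average Equation 7 over the other draws and sum over the $m$ pairs $(e,t)$ of an optimal assignment. Using $z'_t\le z_t$ and Equations 5 and 6,

$$\mathbb EW\ge\theta V_{opt}+(1-\theta)\,\mathbb E\sum_tz_t-\frac{\theta^2m}{1+\theta}-\theta(\Delta+1)\ge\Gamma(\theta)-\Delta-1.$$

Together with $\mathrm{ALG}\ge\mathbb EW-1$, this proves the theorem. ∎

### Proof of Lemma 2

Assigning every worker to the task that created her gives $V_{opt}\ge m\,\mathbb E[w]$.

Order the *stages* $(\ell,h)$ lexicographically, and let $H_{i,\ell}$ denote the heights of task $i$. At stage $(\ell,h)$, reveal for every task its heights in earlier phases and the value $\min\{H_{i,\ell},h\}$. The ordered list of workers' triples does not depend on the permutation. So once we fix the algorithm's random bits, its decisions through a stage are determined by what has been revealed.

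Among tasks with the same revealed values, the compatible types are arranged uniformly at random and occur in their exact proportions. Therefore, for $h<D$, a task with $H_{i,\ell}\ge h$ has $H_{i,\ell}\ge h+1$ with conditional probability $h/(h+1)$. Define

$$M_i(\ell,h)=\sum_{\ell'<\ell}\mathbf 1\{H_{i,\ell'}=D\}+\frac hD\,\mathbf 1\{H_{i,\ell}\ge h\}-\frac\ell D.$$

This is a martingale within each phase. Also $M_i(\ell+1,1)=M_i(\ell,D)$ and $M_i(1,1)=0$. It is therefore a mean-zero martingale across all stages.

A worker with triple $(\ell,h,w)$ satisfies, for every task $i$,

$$w\,\mathbf 1\{H_{i,\ell}\ge h\}\ \le\ M_i(\ell,h)+w-\frac{h-\ell}D.\tag{8}$$

This follows from $w\ge h/D$, and is an equality when $\ell=h=1$.

Let $M_{i,t}$ be the value of $M_i$ at the stage of round $t$, and let $M_i^{end}$ be its final value. The martingale property gives $\mathbb E[\mathbf 1\{i_t=i\}M_{i,t}]=\mathbb E[\mathbf 1\{i_t=i\}M_i^{end}]$. Because every task is assigned exactly $b$ times,

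$$\mathbb E\sum_tM_{i_t,t}=b\sum_i\mathbb EM_i^{end}=0.\tag{9}$$

Summing Equation 8 over rounds proves the bound on average over the random bits and the permutation. It therefore holds for some permutation. ∎

### Proof of Lemma 3

Let $R=\max_\ell(\theta H_\ell-\ell)/D$, so that $-1/D\le R\le\theta$. For fixed $s\in(0,\theta)$,

$$\Pr(R\le s)=\prod_{1\le\ell<(\theta-s)D}\Big(1-\frac1{\lfloor(sD+\ell)/\theta\rfloor+1}\Big).$$

There are fewer than $2D$ factors, and the logarithm of each is $-\theta/(sD+\ell)+O(D^{-2})$. The product thus tends to

$$\exp\Big(-\int_0^{\theta-s}\frac{\theta\,dy}{s+y}\Big)=(s/\theta)^\theta.$$

By bounded convergence, $g_D(\theta):=\mathbb ER$ tends to $g(\theta):=\theta^2/(1+\theta)$.

The pair $(\ell,h)$ chosen for $\theta$ is also a candidate for any $\theta'\in(0,2)$. Hence

$$g_D(\theta')\ge g_D(\theta)+(\theta'-\theta)\,\mathbb E[h]/D.$$

Let $D\to\infty$, and then let $\theta'$ approach $\theta$ from each side. This gives $\mathbb E[h]/D\to g'(\theta)=1-(1+\theta)^{-2}$. Consequently $\mathbb E[\ell]/D\to\theta g'(\theta)-g(\theta)=\theta^2/(1+\theta)^2$.

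For $\theta=1$ we have $h-\ell\ge H_1-1\ge0$. For integers $1\le s\le D$,

$$\Pr(h-\ell<s)=\prod_{q=1}^{D-s}\Big(1-\frac1{s+q}\Big)=\frac sD.\qquad∎$$

### Proof of Theorem 4

In each case we choose $(\ell,h)$ as in Lemma 3, apply Lemma 2, and take $D$ large.

**Statement 1 for $\rho<3/4$.** Choose $\theta\in(0,1)$ so that $\rho'=1-(1+\theta)^{-2}$ exceeds $\rho$ and $F(\rho')<F(\rho)+\epsilon$. Set $w=h/D$. Then $\mathbb E[w]\to\rho'$. The bound on $\mathrm{ALG}/m$ is $\mathbb E[\ell]/D$, which tends to $\theta^2/(1+\theta)^2=F(\rho')$.

**Statement 1 for $\rho\ge3/4$.** Take $\theta=1$ and $w=\lambda+(1-\lambda)h/D$, with the smallest $\lambda\in[0,1]$ for which $\mathbb E[w]\ge\rho$. Since $\mathbb E[h]/D\to3/4$, we have $\mathbb E[w]\to\rho$. The bound on $\mathrm{ALG}/m$ tends to $\rho-1/2$.

**Statement 2.** Take $\theta=1$ and $K=\lceil\rho D\rceil$. Types with $h-\ell\ge D-K$ receive the triple $(\ell,h,1)$. All others receive $(1,1,0)$. Then $\mathbb E[w]=K/D\ge\rho$. The bound on $\mathrm{ALG}/m$ is $K(K+1)/(2D^2)$, which tends to $\rho^2/2$.

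**Statement 3.** Take $\theta=\sqrt a$ and $w=h/D$, and replace each skill level $u$ by $a+(1-a)u$. As $D\to\infty$, Lemmas 2 and 3 give

$$\frac{V_{opt}}m\ge a+(1-a)\Big(1-\frac1{(1+\theta)^2}\Big)-o(1)=\frac{2\theta}{1+\theta}-o(1),$$

$$\frac{\mathrm{ALG}}m\le a+(1-a)\frac{\theta^2}{(1+\theta)^2}+o(1)=\frac{2\theta^2}{1+\theta}+o(1).$$

The ratio is at most $\theta+o(1)$.

**Discarding workers.** In this last instance no worker arrives after phase $D$, because $\theta H_\ell-\ell<\theta H_1-1$ for $\ell>D$. We may therefore stop the martingales at the end of phase $D$, where $M_i^{end}\ge-1$.

If the algorithm discards $Q$ arrivals, then $Q$ units of budget go unused. The sum in Equation 9, taken over assigned arrivals, then has expectation at most $\mathbb EQ$. After rescaling, this adds at most $(1-a)\,\mathbb EQ$ to the bound. Each discarded arrival also removes its term $a+(1-a)\ell/D\ge a$ from the bound. The net change is at most $(1-2a)\,\mathbb EQ$, which is nonpositive when $a\ge1/2$. ∎
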